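# The Algebraic Degree of Viability and Controllability for Open Markovian Quantum Systems with Fast Unitary Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an $n$-level Markovian quantum system with fast and full unitary control, coolability and stabilizability can be read off from polynomials of degree $n^{O(1)}$ in the Lindblad terms. We determine how far such criteria extend. For at least two Lindblad terms and large $n$, the least degree of a description of approximate controllability by polynomial equations and inequalities is $\exp(\Theta(n^{4/3}))$. The same holds for viability of a face of the eigenvalue simplex, in the worst case over the faces, and thus for the existence of a common invariant subspace of prescribed dimension. For Lindblad terms with entries in $\mathbb Q(\mathrm i)$, it is also the worst-case algebraic degree of the simplest constant Hamiltonian that yields a stationary state of a prescribed attainable rank.

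## 1. Introduction

Whether a noisy quantum device can be cooled, held in place, or steered to an arbitrary state depends on the structure of its noise. One would like to read the answer off the model, as the Lie rank condition allows for closed systems. We study this question for $n$-level systems with fixed Markovian noise and fast control over all unitaries.

Malvetti, vom Ende, Dirr and Schulte-Herbrüggen [1] reduce such a system to a control system for the eigenvalues of the state. They show that stabilizability amounts to simultaneous triangularizability of the Lindblad terms, and coolability to the existence of a suitable common eigenvector. Both conditions are a matter of linear algebra, cf. [2].

Two further properties are less explicit. Viability of a face, the ability to keep the rank of the state at most $d$, is equivalent to the existence of a common invariant subspace of dimension $d$. This condition still contains a search over a Grassmannian. For approximate controllability, the summary table of [1] lists no algebraic condition.

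We ask how complicated an explicit criterion for these two properties must be. We admit any finite combination of polynomial equations and inequalities, and measure only the largest degree that occurs. The answer is

$$\exp\big(\Theta(n^{4/3})\big).$$

Criteria for common invariant subspaces have a long history. Shemesh [3] gave a rank test for a common eigenvector of two matrices. Passing to exterior powers gives tests for higher dimensions when the eigenvalues are distinct [4, 5, 6]. For two matrices the test in [6] has degree $\exp(O(n))$. The general problem has been treated by Gröbner bases [7] and by Tarski's theorem [8], and effective quantifier elimination [9] on the Grassmannian gives degree $\exp(O(n^2))$. We show that the true order lies strictly between these two. We know of no earlier superexponential lower bound and no earlier general upper bound $\exp(o(n^2))$.

Our lower bound uses representations of Kronecker quivers. Their subrepresentations were studied and counted in [10, 11, 12], and the hypersurfaces we need belong to a class studied by Fei [13]. Schubert calculus plays a similar role in pole placement [14]. Our upper bound rests on an exchange argument for submodules, akin to proximity arguments in integer programming [15], followed by the perturbed resultants of Canny and Rojas [16, 17].

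## Outline and Main Results

Section 2 recalls the control systems, defines the degree of a criterion, and shows that coolability and stabilizability have criteria of polynomial degree (Prop. 2.5).

Section 3 proves the lower bounds, using two Lindblad terms (Thm. 3.1). They apply both to criteria and to the algebraic degree of Hamiltonians with a stationary state of given rank. In particular, no rank test of exponential size and degree decides approximate controllability in large dimensions (Cor. 3.6).

Section 4 proves matching upper bounds for any number of Lindblad terms (Thm. 4.1). The exponent $4/3$ arises from a balance. Composition factors of dimension above $w$ contribute at most $(n/w)^2$ parameters to an invariant subspace. The smaller ones can be traded against each other until their contribution is of order $wn$. These quantities agree at $w=n^{1/3}$, and Lemma 4.4 gives the precise statement. Table 1 collects the results.

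## 2. Tools and Methods

### 2.1. Lazy Subspaces and the Reduced Control System

Let $V=(V_1,\dots,V_r)$ be complex $n\times n$ matrices, the *Lindblad terms*. The full control system on density matrices is

$$\dot\rho=-\mathrm i[H,\rho]+\sum_{k=1}^r\Big(V_k\rho V_k^*-\tfrac12V_k^*V_k\rho-\tfrac12\rho V_k^*V_k\Big),\qquad H=H_0+\sum_ju_j(t)H_j. \tag{B}$$

The controls are arbitrary locally integrable functions, and the Lie algebra generated by the $\mathrm iH_j$ contains $\mathfrak{su}(n)$. The reduced system on the probability simplex in $\mathbb R^n$ is

$$\dot\lambda=-L_{U(t)}\lambda,\qquad (-L_U)_{ij}=\sum_k|(U^*V_kU)_{ij}|^2\quad(i\ne j). \tag{R}$$

Here $U(t)$ is unitary and the columns of $L_U$ sum to zero. We also allow convex combinations of the $L_U$, which does not change the closures of reachable sets [1].

A point is *approximately reachable* if it lies in the closure of the reachable set. This relation is transitive, and a system is *approximately controllable* if it holds between any two states. A face of the simplex is *viable* if from each of its points some solution stays in it forever. The system is *stabilizable* if each point is an equilibrium of some convex combination of the $L_U$. It is *coolable* if each point can be steered asymptotically to the vertex $e_1$.

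Let $\mathcal V$ be the algebra generated by the identity and the $V_k$. It is spanned by the words of length less than $n^2$ in the $V_k$. Following [1], a subspace invariant under $\mathcal V$ is called *lazy*. Thus lazy subspaces are the submodules of $\mathbb C^n$.

**Proposition 2.1** ([1, Secs. 3 and 4]).

1. *The faces of dimension $d-1$ are viable if and only if there is a lazy subspace of dimension $d$.*
2. *The system is stabilizable if and only if the $V_k$ are simultaneously triangularizable.*
3. *It is coolable if and only if some common eigenvector of the $V_k$ is not a common eigenvector of the $V_k^*$.*
4. *Approximate controllability of (B) and of (R) are equivalent. They hold if and only if the system is coolable and every non-increasingly ordered $\lambda$ is approximately reachable from $e_1$. In that case all faces are viable.*

We need the following form of the last item. In [1] sufficiency is proved under an extra hypothesis on the faces, which we remove in Appendix A.

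**Lemma 2.2.** *The system is approximately controllable if and only if it is coolable and has lazy subspaces of all dimensions $1,\dots,n$.*

Now let $H$ be an arbitrary constant Hermitian matrix. We say that $H$ *holds rank $d$* if the master equation in (B) has a stationary state of rank $d$. Put $K=\mathrm iH+\frac12\sum_kV_k^*V_k$. A nonzero lazy subspace that is also invariant under $K$ is called *collecting*.

**Proposition 2.3** ([18] and [1, App. C]).

1. *The supports of the extreme stationary states are exactly the minimal collecting subspaces.*
2. *If the square matrix $A$ is not scalar and $C$ is arbitrary, then there is a Hermitian $B$ such that $A$ and $B+C$ generate the full matrix algebra.*

In particular, the support of any stationary state is a sum of minimal collecting subspaces.

### 2.2. Criteria and Their Degree

**Definition 2.4.** Fix $n$ and $r$. A *criterion of degree at most $D$* for a property of $V$ is an equivalent finite Boolean combination of conditions $f=0$ and $f>0$. Each $f$ is a real polynomial of degree at most $D$ in the real and imaginary parts of the entries of $V$.

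The *algebraic degree* of a matrix is the degree over $\mathbb Q$ of the field generated by its entries. It may be infinite.

The number of polynomials in a criterion and their coefficients are unrestricted.

Write $J$ for the radical of $\mathcal V$. It is a nilpotent ideal, and a module is semisimple exactly when $J$ annihilates it. By Dickson's trace criterion,

$$J=\{A\in\mathcal V:\operatorname{tr}(AB)=0\text{ for all }B\in\mathcal V\}. \tag{2.1}$$

**Proposition 2.5.** *Stabilizability and coolability have criteria of degree $n^{O(1)}$.*

*Proof.* Triangularizability means that all $[V_i,V_j]$ lie in $J$. By (2.1) this is a system of equations of degree at most $n^2+1$.

The span of the common eigenvectors is
$$E=\{x:Jx=0,\ [V_i,V_j]\mathcal Vx=0\text{ for all }i,j\}.$$
Indeed, $E$ contains them, and it is a semisimple submodule on which the $V_k$ commute. If $V_kx=\mu x$ with $x\neq0$, then $\langle x,[V_k,V_k^*]x\rangle=\|(V_k-\mu)^*x\|^2$. So $x$ is an eigenvector of $V_k^*$ exactly when $[V_k,V_k^*]x=0$. Hence coolability means $[V_k,V_k^*]E\ne0$ for some $k$. After a finite case distinction according to which minors vanish, Cramer's rule gives bases of $J$ and $E$ with entries of degree $n^{O(1)}$. ∎

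## 3. Lower Bounds

With a single Lindblad term all faces are viable, so approximate controllability is the same as coolability. Two terms already produce the worst case.

**Theorem 3.1.** *There is $c>0$ such that the following hold for all sufficiently large $n$.*

1. *For $r\ge2$, every criterion for approximate controllability has degree at least $\exp(cn^{4/3})$. For a suitable $d$, so does every criterion for viability of the faces of dimension $d-1$.*
2. *There are a rank $d$ and an approximately controllable system with two integer Lindblad terms such that every Hamiltonian holding rank $d$ has algebraic degree at least $\exp(cn^{4/3})$.*

Hamiltonians holding rank $d$ do exist in the second part, by Theorem 4.1. We prove Theorem 3.1 by counting solutions of a bilinear problem and then turning those solutions into lazy subspaces.

### 3.1. Counting Null Pairs

Fix positive integers $h$, $s<m$ and $q<p$. Let $T=(T_1,\dots,T_{2h})$ be complex $p\times m$ matrices. A *null pair* of $T$ consists of an $s$-dimensional space $X$ of column vectors and a $q$-dimensional space $Y$ of row vectors with $YT_lX=0$ for all $l$.

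We recall the standard enumerative description, cf. [10, 11, 19]. On $\mathcal G=\mathrm{Gr}(s,m)\times\mathrm{Gr}(q,p)$, let $\mathcal E$ be the bundle with fiber $(X\otimes Y)^*$. It is globally generated by $\mathbb C^{p\times m}$, and the null pairs are the zeros of the section $T$ of $\mathcal E^{\oplus2h}$. The incidence variety
$$\mathcal I=\{(T,X,Y):YT_lX=0\text{ for all }l\}$$
is a vector bundle over $\mathcal G$. It is therefore irreducible, of dimension $2hpm+\dim\mathcal G-2hsq$.

The Chern roots of $\mathcal E$ are $x_i+y_j$ for $i\le s$ and $j\le q$, where $x$ and $y$ are the Chern roots of the two dual tautological bundles. Put
$$e=c_{sq}(\mathcal E)=\prod_{i,j}(x_i+y_j),\qquad e'=c_{sq-1}(\mathcal E).$$
Expand a polynomial $f$, symmetric in $x$ and in $y$, in products of Schur polynomials. Let $[f]_{a,b}$ be the coefficient of the product $(x_1\cdots x_s)^a(y_1\cdots y_q)^b$ in this expansion. Then $\int_{\mathcal G}f=[f]_{m-s,p-q}$.

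Chern classes of globally generated bundles are non-negative on subvarieties [19, Ch. 12]. Testing on products of Schubert varieties in large Grassmannians shows that $e$ and $e'$ have non-negative Schur coefficients. For any $f,g$ with this property, the Littlewood–Richardson rule shows that $fg$ has it too, and that

$$[fg]_{a+a',b+b'}\ge[f]_{a,b}\,[g]_{a',b'}. \tag{3.1}$$

**Lemma 3.2.** *Let $m=s+hq$ and $p=q+hs$. The number of null pairs of a generic $T$ is*
$$\nu_h=[e^{2h}]_{hq,hs}\ge2^{hsq-2s^2-2q^2}.$$
*Some $T$ with integer entries has exactly $\nu_h$ null pairs, and they form a single orbit of $\mathrm{Gal}(\overline{\mathbb Q}/\mathbb Q)$.*

*Proof.* Here $\dim\mathcal G=2hsq$, so a generic section has $\int_{\mathcal G}e^{2h}$ simple zeros.

Let $x$ and $y$ now denote the eigenvalues of independent Haar unitaries of sizes $s$ and $q$. On the unit circle, $(x_i+y_j)^2\bar x_i\bar y_j=|x_i+y_j|^2$. Orthonormality of the Schur characters therefore gives
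$$\nu_h=\mathbb E\prod_{i,j}|x_i+y_j|^{2h}.$$
If all eigenangles lie in $[-\pi/4,\pi/4]$, then $|x_i+y_j|^2\ge2$, and the product is at least $2^{hsq}$.

The joint density of the $s$ eigenangles is proportional to $\prod_{i<j}\sin^2((\theta_i-\theta_j)/2)$. Substitute $\theta\mapsto\theta/4$ and use $|\sin(t/4)|\ge|\sin t|/4$. This shows that they all lie in the stated interval with probability at least $4^{-s}4^{-s(s-1)}=4^{-s^2}$. The same estimate for $q$ proves the bound.

The projection of the irreducible variety $\mathcal I$ to the space of tuples is defined over $\mathbb Q$ and has degree $\nu_h$. By Hilbert's irreducibility theorem [20, Ch. 3], its fiber over some integer point is reduced of that degree and irreducible over $\mathbb Q$. ∎

For $q\ge2$ and $s=q^2-1$ we obtain

$$\nu_{5q}\ge2^{s^2}. \tag{3.2}$$

For the bound on criteria we need a format with one equation too many. The dimension count in the next proof is of the type used in [13, Prop. 2.5].

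**Lemma 3.3.** *Let $q\ge2$, $s=q^2-1$, $h\ge q+2$, $m=s+hq+1$ and $p=hs$. The tuples that have a null pair form an irreducible hypersurface $\mathcal H_h$. Moreover, $\deg\mathcal H_{6q+2}\ge2^{s^2}$.*

*Proof.* Now $\dim\mathcal G=2hsq-1$. Fix $(X,Y)$, and consider pairs $(X',Y')$ with
$$\dim(X\cap X')=s-i,\qquad\dim(Y\cap Y')=q-j,\qquad(i,j)\ne(0,0).$$
They form a family of dimension at most $i(m-i)+j(p-j)$. Among tuples with the null pair $(X,Y)$, each such pair imposes $2h(iq+js-ij)$ further independent linear conditions. The number of conditions minus the dimension bound is
$$hA-i(s-i)-j(q-j)-i+qj,\qquad A=i(q-j)+j(s-i).$$
The identity
$$A=\tfrac qs\,i(s-i)+\tfrac sq\,j(q-j)+sq\big(\tfrac is-\tfrac jq\big)^2$$
gives $qA\ge i(s-i)+j(q-j)$. So the difference is at least $2A-i+qj$. If $j<q$, this is positive because $A\ge\max(i,1)$. If $j=q$, it is positive because $i<q^2$.

Thus a generic tuple with the null pair $(X,Y)$ has no other one, and the projection of $\mathcal I$ is generically injective. Its image is closed since $\mathcal G$ is projective. It is therefore an irreducible cone of codimension one.

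A generic pencil of tuples meets this cone in $\deg\mathcal H_h$ points, each with one null pair. These are the zeros of a generic section of $\mathcal E^{\oplus2h}\boxtimes\mathcal O(1)$ on $\mathcal G\times\mathbb P^1$. Hence
$$\deg\mathcal H_h=\int_{\mathcal G}c_{2hsq-1}(\mathcal E^{\oplus2h})=2h\,[e^{2h-1}e']_{hq+1,\,hs-q}.$$
For $h=q+2$ the last coefficient is thus a positive integer. Multiplying by $e^{10q}$ and applying (3.1) and (3.2) gives the bound for $h=6q+2$. ∎

### 3.2. Construction of the Lindblad Terms

A null pair prescribes two dimensions, whereas viability prescribes only one. Moreover, controllability involves all dimensions at once. The following construction resolves both mismatches.

**Lemma 3.4.** *Assume $2h>q$. Put $n_0=p+2hm$ and $d=2n_0+1$, and let $n\ge5n_0$. There are $n\times n$ matrices $V_1,V_2$, affine in $T$ with integer coefficients, with the following properties.*

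1. *The system is coolable and has lazy subspaces of every dimension other than $d$.*
2. *It has a lazy subspace of dimension $d$ if and only if $T$ has a null pair.*
3. *If $T$ is rational and has finitely many null pairs, they are in Galois-equivariant bijection with the lazy subspaces of dimension $d$.*

*Proof.* On $M=\mathbb C^p\oplus(\mathbb C^{2h}\otimes\mathbb C^m)$, let $A_1$ and $A_2$ vanish on $\mathbb C^p$, and set
$$A_1(|l\rangle\otimes x)=l\,|l\rangle\otimes x,\qquad A_2(|l\rangle\otimes x)=T_lx+|l+1\rangle\otimes x.$$
Here $1\le l\le2h$ and $|2h+1\rangle=|1\rangle$.

A common invariant subspace splits along the eigenspaces of $A_1$, and $A_2$ forces its $2h$ components in $\mathbb C^m$ to agree. So these subspaces are exactly
$$Z\oplus(\mathbb C^{2h}\otimes X)\quad\text{with }T_lX\subseteq Z\text{ for all }l.$$

Consider one of dimension $d_0=2hs+p-q$. Since $\dim Z\le p$ and $2h>q$, we have $\dim X\ge s$. If equality holds, $X$ and the annihilator of $Z$ form a null pair, and each null pair arises once in this way. If $\dim X>s$, then $\dim Z<p-q$, and passing to subspaces gives infinitely many null pairs.

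Next we supply the other dimensions. Put $g=d-d_0$, so that $n_0+2\le g\le2n_0$, and let $R=\{n_0+1,\dots,d\}\setminus\{g\}$. On $\mathbb C^{n-n_0}$ define
$$B_1=\sum_{l=1}^{n-n_0-1}|l\rangle\langle l+1|,\qquad B_2=\sum_{l\in R}|l+1\rangle\langle l|.$$
Their common invariant subspaces are $\Lambda_l=\operatorname{span}(|1\rangle,\dots,|l\rangle)$ with $l\notin R$. Set $V_k=A_k\oplus B_k$.

Both $B_k$ annihilate $|1\rangle$, while $B_1^*|1\rangle=|2\rangle$. So the system is coolable. The subspaces $\Lambda_l$ and $M\oplus\Lambda_l$ with $l\le n_0$ or $l\ge d+1$ realize every dimension other than $d$. This proves the first claim.

Let $S$ be lazy of dimension $d$, and put $S_0=S\cap M$. The projection of $S$ to the second summand is some $\Lambda_l$ with $d-n_0\le l\le d$. Hence $l=g$ and $\dim S_0=d_0$.

The quotient $S/S_0$ is the graph of a module map $\Lambda_g\to M/S_0$. Since $B_1$ is nilpotent, this map takes values in the image of $\mathbb C^p$, on which both terms vanish. So it annihilates $B_1\Lambda_g+B_2\Lambda_g$. That sum equals $\Lambda_g$ because $g-1\in R$. Therefore $S=S_0\oplus\Lambda_g$. Conversely, each invariant $S_0\subseteq M$ of dimension $d_0$ gives such an $S$. The remaining claims follow. ∎

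### 3.3. Criteria and Hamiltonians

**Lemma 3.5.** *If $\mathcal H$ is an irreducible complex affine hypersurface, then every criterion for membership in $\mathcal H$ has degree at least $\deg\mathcal H$.*

*Proof.* Discard the zero polynomials from the criterion. Suppose that none of the others vanishes identically on $\mathcal H$. The smooth locus of $\mathcal H$ is connected and dense, so at some point of $\mathcal H$ all of them are nonzero. Their signs are constant near that point, and so $\mathcal H$ has an interior point. This is impossible.

Thus some nonzero polynomial $f(T,\bar T)$ of the criterion vanishes on $\mathcal H$. Expanding in a holomorphic chart shows that $f(T,T')$ vanishes on an open part of $\mathcal H\times\overline{\mathcal H}$, and by irreducibility on all of it.

Suppose $\deg f<\deg\mathcal H$. Then $f(\cdot,T')$ is the zero polynomial for every $T'\in\overline{\mathcal H}$. So for every $T$, the polynomial $f(T,\cdot)$ vanishes on $\overline{\mathcal H}$ and is zero as well. This contradicts $f\ne0$. ∎

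*Proof of Theorem 3.1.* Let $n\ge4800$, and put $q=\lfloor(n/600)^{1/3}\rfloor$ and $s=q^2-1$. Then $s^2=\Theta(n^{4/3})$.

For the first part, use the format of Lemma 3.3 with $h=6q+2$. Then $h\le7q$, $m\le8q^2$ and $p\le7q^3$. So $n_0\le119q^3$, and Lemma 3.4 applies. Set any further Lindblad terms to zero.

By Lemmas 2.2 and 3.4, approximate controllability and viability of the faces of dimension $d-1$ are both equivalent to $T\in\mathcal H_h$. An affine substitution does not raise degrees. By Lemmas 3.3 and 3.5, every criterion for either property has degree at least $2^{s^2}$.

For the second part, take the integer tuple of Lemma 3.2 with $h=5q$. Here $n_0\le65q^3$. The system of Lemma 3.4 is approximately controllable. Its lazy subspaces of dimension $d$ form a single finite Galois orbit, of size $\nu_{5q}\ge2^{s^2}$.

Suppose that $H$ has entries in a number field $F$ and holds rank $d$. Let $S$ be the support of a corresponding stationary state. Regard $\mathbb C^n$ as a module over the algebra generated by $\mathcal V$ and $K$. By Proposition 2.3, $S$ is a semisimple submodule. So are its conjugates over $F(\mathrm i)$, because $V_1,V_2,K$ have entries in that field.

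Each of these conjugates is a sum of whole isotypic components of the socle. Otherwise it could be moved inside one component, giving infinitely many lazy subspaces of dimension $d$. So there are at most $2^n$ conjugates over $F(\mathrm i)$. It follows that $\nu_{5q}\le2^n[F(\mathrm i):\mathbb Q]$, and hence $[F:\mathbb Q]\ge2^{s^2-n-1}$. ∎

**Corollary 3.6.** *Let $r\ge2$ and let $n$ be large. Suppose approximate controllability is determined by the ranks of finitely many matrices with at most $Q$ columns, whose entries are polynomials of degree at most $D$ in $V$ and $\bar V$. Then $QD\ge\exp(cn^{4/3})$. The same holds for the existence of a common invariant subspace of a suitable dimension $d$.*

*Proof.* The ranks are determined by the vanishing of minors, which have degree at most $QD$. ∎

In particular, the exterior power test of [6] cannot be extended to all pairs of matrices while keeping size and degree $\exp(O(n))$.

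**Remark 3.7.** Take $s=q$ and $h=5$ in Lemma 3.2. The matrices $A_1,A_2$ above then have size $66q$ and at least $2^{q^2}$ Galois-conjugate invariant subspaces. These are isolated, since $\dim X$ is locally constant. So an individual lazy subspace can require a field of degree $\exp(\Omega(n^2))$. To match Theorem 3.1, we must replace it by a simpler one of the same dimension.

## 4. Matching Upper Bounds

**Theorem 4.1.** *There is an absolute constant $C$ such that the following hold for all $n\ge2$, $r\ge1$ and $1\le d\le n$.*

1. *Viability of the faces of dimension $d-1$ and approximate controllability have criteria of degree at most $\exp(Cn^{4/3})$.*
2. *If the $V_k$ have entries in $\mathbb Q(\mathrm i)$ and these faces are viable, then some Hamiltonian of algebraic degree at most $\exp(Cn^{4/3})$ holds rank $d$.*

We describe a lazy subspace by generators for itself and for its annihilator. These satisfy bilinear equations. An exchange argument restricts the monomials in the equations, and this keeps the degree of elimination small.

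### 4.1. Generators Along a Composition Series

For $X\subseteq\mathbb C^n$, let $X^\circ$ be its annihilator in the space of row vectors. Given a composition series $0=M_0\subset\dots\subset M_\ell=\mathbb C^n$, put $S_i=M_i/M_{i-1}$. Let $m_i$ be the number of factors isomorphic to $S_i$. For an isomorphism type $v$ of factors, write $w_v$ for its dimension and $m_v$ for its multiplicity. Thus $\sum_vw_vm_v=n$.

By the density theorem, $\mathcal V$ maps onto the product of the matrix algebras of these types. So some rational linear combination $A$ of words of length less than $n^2$ has simple spectrum on the direct sum of one factor of each type. Fix $A$, and let $\mu\in\mathbb C^n$ list its eigenvalues.

Call a vector *elementary* if its entries are values at $(V,\mu)$ of polynomials with rational coefficients and degree $n^{O(1)}$. The choice of polynomials may depend on $V$, but the exponent is absolute. Call a subspace elementary if it has an elementary basis. By Cramer's rule, this property survives a bounded number of intersections, kernels and annihilators.

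**Lemma 4.2.** *There are a composition series and elementary subspaces $W_i\subseteq M_i$ and $W_i'\subseteq M_{i-1}^\circ$, of dimension at most $m_i$, such that for every lazy $X$:*

1. *if $X\cap M_i\not\subseteq M_{i-1}$, then $X\cap W_i\not\subseteq M_{i-1}$;*
2. *if $X^\circ\cap M_{i-1}^\circ\not\subseteq M_i^\circ$, then $X^\circ\cap W_i'\not\subseteq M_i^\circ$.*

*Proof.* By (2.1), $J$ is elementary. Hence so are the spaces $J^t\mathbb C^n$ for $t\le n$, and their intersections with the generalized eigenspaces of $A$.

The layer $J^t\mathbb C^n/J^{t+1}\mathbb C^n$ is semisimple. By the choice of $A$, each eigenspace of $A$ in this layer has the form $\mathbb Cx\otimes\mathbb C^a$ inside one isotypic component. So every eigenvector generates a simple submodule of the layer.

Refine the chain of the $J^t\mathbb C^n$ by adding the modules generated by the elementary basis vectors of the above intersections, one at a time. After omitting repetitions, we obtain a composition series of elementary subspaces.

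Choose an eigenvalue $\xi_i$ of $A$ on $S_i$. Its right and left generalized eigenspaces both have dimension $m_i$. Let $W_i$ and $W_i'$ be their intersections with $M_i$ and $M_{i-1}^\circ$, respectively. If $X\cap M_i\not\subseteq M_{i-1}$, then $X\cap M_i$ maps onto $S_i$. So its generalized $\xi_i$-eigenspace maps onto the $\xi_i$-eigenline. This proves the first claim, and the second is dual. ∎

Fix this series from now on.

**Lemma 4.3.** *For each lazy $X$ there are disjoint sets $I,I'\subseteq\{1,\dots,\ell\}$, vectors $u_i\in W_i$ and rows $\varphi_i\in W_i'$ such that*
$$X=\sum_{i\in I}\mathcal Vu_i,\qquad X^\circ=\sum_{i\in I'}\varphi_i\mathcal V.$$
*Moreover, for every $j$, the module $X/(X\cap M_j)$ has a quotient isomorphic to $\bigoplus_{i\in I,\,i>j}S_i$, and $M_j/(X\cap M_j)$ has a submodule isomorphic to $\bigoplus_{i\in I',\,i\le j}S_i$.*

*Proof.* Put $X_i=(X\cap M_i)+JX$, and let $I=\{i:X_i\ne X_{i-1}\}$. For $i\in I$ we have $X_i/X_{i-1}\cong S_i$. Lemma 4.2 provides $u_i\in(X\cap W_i)\setminus M_{i-1}$, and then $X_i=X_{i-1}+\mathcal Vu_i$. So the $u_i$ generate $X$ modulo $JX$. Since $J$ is nilpotent, they generate $X$. The semisimple module $X/X_j$ is the required quotient.

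Apply the same argument to $X^\circ$ and the series $M_\ell^\circ\subset\dots\subset M_0^\circ$. This gives $I'$ and rows $\varphi_i\in(X^\circ\cap W_i')\setminus M_i^\circ$. The required submodule follows by duality, because the dual of $X^\circ/(X^\circ\cap M_j^\circ)$ is $(X+M_j)/X\cong M_j/(X\cap M_j)$.

Finally, $i\in I$ implies $M_i\subseteq X+M_{i-1}$, which excludes $i\in I'$. ∎

### 4.2. The Exchange Argument

Put $N=2n^{4/3}$. For sets $I,I'$ as above, define
$$P_j=\sum_{i\in I,\ i>j}m_i,\qquad P_j'=\sum_{i\in I',\ i\le j}m_i.$$

**Lemma 4.4.** *Let $X$ maximize $\sum_i\dim(X\cap M_i)$ among the lazy subspaces of dimension $d$. Then for every $j$,*
$$\min(P_j,P_j')^2\max(P_j,P_j')\le N^3.$$

*Proof.* Fix $j$. Let $t_v$ count the indices of type $v$ in the sum for $P_j$, and let $t_v'$ count those in the sum for $P_j'$. Then
$$P_j=\sum_vt_vm_v,\qquad P_j'=\sum_vt_v'm_v,\qquad t_v,t_v'\le m_v.$$
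We claim that

$$\text{there are no types }v,v'\text{ with }t_v\ge w_{v'}\text{ and }t'_{v'}\ge w_v. \tag{4.1}$$

Suppose there were. Use $w_{v'}$ copies of type $v$ in the quotient of Lemma 4.3, and $w_v$ copies of type $v'$ in the submodule. We obtain lazy subspaces
$$X\cap M_j\subseteq X^-\subseteq X,\qquad X\cap M_j\subseteq Y\subseteq M_j$$
with $\dim X/X^-=\dim Y/(X\cap M_j)=w_vw_{v'}$. Since $X^-\cap Y=X\cap M_j$, the lazy subspace $\tilde X=X^-+Y$ has dimension $d$.

For $i\le j$ we have $\tilde X\cap M_i\supseteq X\cap M_i$, and the inclusion is strict for $i=j$. For $i>j$ we have $\tilde X+M_i\subseteq X+M_i$, so $\dim(\tilde X\cap M_i)\ge\dim(X\cap M_i)$. This contradicts maximality and proves (4.1).

The rest of the argument is symmetric in $t$ and $t'$, so assume $P_j\le P_j'$. There is nothing to prove if $P_j'\le N$. Otherwise take $1\le\gamma<(P_j'/N)^{1/2}$, and set
$$\alpha=n^{1/3}\gamma^{1/2},\qquad\beta=n^{1/3}/\gamma.$$
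Note that $\sum_vm_v\le n$, and that $\sum_{w_v>w}m_v^2\le(n/w)^2$ for every $w>0$.

If every type of dimension at most $\beta$ had $t'_v<\alpha$, we would get
$$P_j'\le\alpha n+n^2/\beta^2\le N\gamma^2<P_j'.$$
So some $v'$ has $w_{v'}\le\beta$ and $t'_{v'}\ge\alpha$. By (4.1), every type of dimension at most $\alpha$ then has $t_v<\beta$. Therefore
$$P_j\le\beta n+n^2/\alpha^2=N/\gamma.$$
Letting $\gamma$ tend to $(P_j'/N)^{1/2}$ finishes the proof. ∎

### 4.3. Elimination

The next lemma is a version of the perturbed resultant method [16, 17]. Its proof is in Appendix B.

**Lemma 4.5.** *Give the variables $y_1,\dots,y_\kappa$ weights $\omega_1,\dots,\omega_\kappa\in(0,1]$, and put $\Delta=\prod_a\omega_a^{-1}$. Let $y^0$ be an isolated zero of a system $F$ of $\kappa$ polynomials of weighted degree at most $1$. Then*
$$y^0_a=R_a(F,z)/R_0(F,z),\qquad R_0(F,z)\ne0.$$
*Here $R_0,\dots,R_\kappa$ are polynomials over $\mathbb Q$, of degree at most $(\kappa+1)\Delta$, in the coefficients of $F$ and one further variable. The number $z$ has degree at most $\Delta$ over the field generated by the coefficients of $F$.*

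**Proposition 4.6.** *Suppose $V$ has a lazy subspace of dimension $d$, where $0<d<n$. Then it has one spanned by the columns of $B(V,z_1,z_2)$, where $B$ is an $n\times d$ matrix of polynomials over $\mathbb Q$ of degree $\exp(O(n^{4/3}))$. The numbers $z_1,z_2$ generate an extension of degree at most $n^n\exp(24n^{4/3})$ of the field generated by the entries of $V$.*

*Proof.* Choose $X$ as in Lemma 4.4 and $I,I'$ as in Lemma 4.3. Now treat $u_i\in W_i$ for $i\in I$ and $\varphi_j\in W_j'$ for $j\in I'$ as unknowns, using elementary bases. There are $\kappa\le n^2$ scalar unknowns. Impose the equations

$$\varphi_j\,w(V)\,u_i=0\quad\text{for all }i\in I,\ j\in I'\text{ and words }w\text{ of length less than }n^2, \tag{4.2}$$

and the Zariski-open conditions

$$\dim\sum_i\mathcal Vu_i\ge d,\qquad\dim\sum_j\varphi_j\mathcal V\ge n-d. \tag{4.3}$$

The subspace $X$ gives a solution. For any solution, the two spaces in (4.3) annihilate each other. So $\sum_i\mathcal Vu_i$ is lazy of dimension exactly $d$.

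*The monomials.* Number the coordinates of the $u_i$ as $y_1,y_2,\dots$ in order of decreasing $i$. Number those of the $\varphi_j$ as $y_1',y_2',\dots$ in order of increasing $j$. Equation (4.2) is trivial for $i<j$, since $W_i\subseteq M_{j-1}$. The case $i=j$ does not occur. So a monomial $y_ay_b'$ appears only if $a\le P_j$ and $b\le P_j'$ for some $j$. By Lemma 4.4 it satisfies

$$\min(a,b)^2\max(a,b)\le N^3. \tag{4.4}$$

*The weights.* Give both $y_a$ and $y_a'$ the weight
$$\omega_a=\begin{cases}\frac12(a/N)^4,&a\le N,\\[2pt]1-\frac12(N/a)^2,&a>N.\end{cases}$$
Let $a\le b$ satisfy (4.4). If $b\le N$, both weights are at most $\frac12$. If $b>N$, then $a<N$ and $(a/N)^4\le(N/b)^2$. In either case $\omega_a+\omega_b\le1$. Hence all equations (4.2) have weighted degree at most $1$.

Using $\int_0^N\log(N/x)\,dx=N$ and $-\log(1-x)\le2x$ for $0\le x\le\frac12$, we find
$$\sum_{a\ge1}\log\omega_a^{-1}\le(4+\log2)N+\sum_{a>N}(N/a)^2\le(5+\log2)N+1\le6N.$$
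The product of the inverse weights of all unknowns is therefore
$$\Delta\le\exp(12N)=\exp(24n^{4/3}).$$

*An isolated solution.* Take an irreducible component of the zero set of (4.2) on which (4.3) holds generically, and let $\delta$ be its dimension. It is still a component of the zero set of $\kappa-\delta$ generic linear combinations of the equations. Adding $\delta$ generic affine equations gives a square system $F$ with an isolated zero that satisfies (4.2) and (4.3). The generic choices can be made rational. Then $F$ has elementary coefficients and weighted degree at most $1$.

The vector $\mu$ is an isolated zero of $(\chi_A(x_1),\dots,\chi_A(x_n))$, where $\chi_A$ is the characteristic polynomial. Lemma 4.5 with all weights $1/n$ expresses $\mu$ rationally in $V$ and a number $z_1$ of degree at most $n^n$. A second application expresses the isolated zero of $F$ rationally in $(V,\mu)$ and a number $z_2$ of degree at most $\Delta$.

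Choose $d$ independent vectors of the form $w(V)u_i$, substitute these expressions, and clear denominators. The resulting degree is at most $n^{O(1)}n^n\Delta=\exp(O(n^{4/3}))$. ∎

*Proof of Theorem 4.1.* Viability is trivial for $d=n$. For $d<n$, let $\mathcal Z_d$ be the set of tuples with a lazy subspace of dimension $d$. It is Zariski closed because the Grassmannian is projective.

For each polynomial matrix $B$ over $\mathbb Q$ within the degree bound of Proposition 4.6, put
$$\mathcal Z_B=\{V:\exists z_1,z_2\in\mathbb C\ \ \operatorname{rank}B=\operatorname{rank}[B,V_kB]=d\text{ for all }k\},$$
where $B$ is evaluated at $(V,z_1,z_2)$. These countably many constructible sets have union $\mathcal Z_d$.

Finitely many of them suffice. Indeed, an irreducible complex variety is not a countable union of proper closed subsets. So each irreducible closed subset of $\mathcal Z_d$ has a dense open part inside one $\mathcal Z_B$, and Noetherian induction applies to the remainder.

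By [9, Thm. 14.16], eliminating a block of $k$ real variables from a formula of degree $D\ge2$ gives a quantifier-free formula of degree $D^{O(k)}$. This bound is independent of the number of free variables and of polynomials. Here $k=4$, so each $\mathcal Z_B$, and hence $\mathcal Z_d$, has a criterion of degree $\exp(O(n^{4/3}))$. Together with Lemma 2.2 and Proposition 2.5, this proves the first part.

For the second part, Proposition 4.6 gives a lazy subspace $S$ of dimension $d$ with a basis over a number field $F\supseteq\mathbb Q(\mathrm i)$ of degree $\exp(O(n^{4/3}))$. For $d=n$ take $S=\mathbb C^n$. The orthogonal projection $P$ onto $S$ has entries in the field generated by $F$ and its complex conjugate, which has degree at most $[F:\mathbb Q]^2$.

Following the construction of stabilizing Hamiltonians in [1, App. C], put
$$G=\tfrac12\sum_kV_k^*V_k,\qquad H=\mathrm i[G,P]+PB_0P,$$
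with $B_0$ Hermitian. Then $KP=P(\mathrm iB_0+G)P$, so $S$ is collecting.

If $V_kP=c_kP$ for all $k$, take $B_0=0$. Then $KP=\frac12\sum_k|c_k|^2P$, and $P/d$ is stationary. Otherwise, Proposition 2.3 gives $B_0$ such that the restrictions of $K$ and the $V_k$ generate all operators on $S$. This condition is open, so $B_0$ can be chosen over $\mathbb Q(\mathrm i)$. Then $S$ is minimal collecting, and hence is the support of a stationary state. In both cases $H$ holds rank $d$ and has the required degree. ∎

## 5. Conclusions

We have determined how far explicit algebraic criteria of the kind found in [1] extend to viability and approximate controllability. For two or more Lindblad terms, such criteria exist in degree $\exp(O(n^{4/3}))$, and in large dimensions only the constant in the exponent can be improved. The same order governs the algebraic degree of constant Hamiltonians that hold a given rank.

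**Table 1.** Degrees for $n$-level systems with $r\ge2$ Lindblad terms, as $n\to\infty$.

| Object | Least degree | Reference |
|---|---|---|
| Criterion for stabilizability or coolability | $n^{O(1)}$ | Prop. 2.5 |
| Criterion for viability, worst face | $\exp(\Theta(n^{4/3}))$ | Thms. 3.1, 4.1 |
| Criterion for approximate controllability | $\exp(\Theta(n^{4/3}))$ | Thms. 3.1, 4.1 |
| Hamiltonian holding an attainable rank, worst case over $\mathbb Q(\mathrm i)$ | $\exp(\Theta(n^{4/3}))$ | Thms. 3.1, 4.1 |

These are worst-case statements about exact descriptions, and we have not optimized the constants. They do not bound the running time of decision algorithms or the cost of numerical approximation.

## Appendix A. Proof of Lemma 2.2

Necessity is contained in Proposition 2.1. For sufficiency, let $F_d=\operatorname{conv}(e_1,\dots,e_d)$, and let $b_d$ be its barycenter. We show that for $2\le d\le n$, $\lambda\in F_d$ and $t\in[0,1]$,

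$$(1-t)\lambda+tb_d\ \text{ is approximately reachable from }\lambda. \tag{A.1}$$

Every non-increasingly ordered point is a convex combination of $b_1=e_1,b_2,\dots,b_n$. So applying (A.1) for $d=2,\dots,n$ in turn verifies the condition in Proposition 2.1.

Let $S$ be lazy of dimension $d$, and let the first $d$ columns of $U$ span $S$. Average $-L_U$ over the permutations preserving $\{1,\dots,d\}$. The resulting generator has no transitions out of the first $d$ levels. It has a common rate $a$ between any two of them, and a common rate $a'$ into each of them from each other level.

*Case 1: some $V_k$ is not scalar on $S$.* We can choose $U$ with $a>0$. The flow on $F_d$ then contracts radially to $b_d$, which gives (A.1). This case includes $d=n$, by coolability.

*Case 2: all $V_k$ are scalar on $S$, and $S^\perp$ is not lazy.* Then $a=0<a'$. First use the case $d=n$ to approach $(1-t)\lambda+tb_n$. The averaged flow for $S$ fixes $\lambda$ and takes $b_n$ to $b_d$ in the limit. This gives (A.1).

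*Case 3: all $V_k$ are scalar on $S$, and $S^\perp$ is lazy.* Take a common eigenvector of the $V_k$ that is not one of the $V_k^*$. Its component in $S$ is zero or an eigenvector of both families, with conjugate eigenvalues. So its component $\psi$ in $S^\perp$ is nonzero, and is again a common eigenvector of the $V_k$ but not of the $V_k^*$.

Let $S'$ be the sum of $\mathbb C\psi$ and a hyperplane of $S$. It is lazy of dimension $d$. For some $k$ we have $V_k^*\psi\in S^\perp\setminus\mathbb C\psi$, so $V_k^*\psi\notin S'$. Hence $S'^\perp$ is not lazy, and Case 1 or Case 2 applies to $S'$. ∎

## Appendix B. Proof of Lemma 4.5

Let $\mathcal P$ be the space of polynomials of weighted degree at most $1$. It contains $1,y_1,\dots,y_\kappa$, so its monomials embed $\mathbb C^\kappa$ in a projective toric variety. By Kushnirenko's theorem, the degree of this variety is $\kappa!$ times the volume of the convex hull of the exponents. This is at most $\Delta$.

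The Chow form $\mathrm{Ch}(f_0,\dots,f_\kappa)$ of the variety is a nonzero integer polynomial on $\mathcal P^{\kappa+1}$. It is homogeneous of degree at most $\Delta$ in each argument, and it vanishes whenever the $f_i$ have a common zero in $\mathbb C^\kappa$. For these facts see [21, Chs. 3, 6 and 8].

Choose $G\in\mathcal P^\kappa$ with rational coefficients and $\mathrm{Ch}(\cdot,G)\not\equiv0$. Expand
$$\mathrm{Ch}(f_0,F+\varepsilon G)=\sum_j\varepsilon^jC_j(f_0,F).$$
The top coefficient is $\mathrm{Ch}(f_0,G)$. So for the given $F$ there is a least $j$ with $C_j(\cdot,F)\not\equiv0$.

An isolated zero of a square holomorphic system persists under perturbation. Hence $F+\varepsilon G$ has zeros $y^\varepsilon\to y^0$, and
$$\mathrm{Ch}\big(f_0-f_0(y^\varepsilon),F+\varepsilon G\big)=0.$$
Dividing by $\varepsilon^j$ and passing to the limit shows that $C_j(\cdot,F)$ vanishes on the hyperplane $f_0(y^0)=0$. Therefore
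$$C_j(f_0,F)=f_0(y^0)^\sigma E(f_0),$$
where $\sigma\ge1$ and $E$ does not vanish identically on that hyperplane.

By density, some $f\in\mathcal P$ with rational coefficients has $E(f-f(y^0))\ne0$. Put $z=f(y^0)$. Let $\partial_g$ denote the derivative with respect to $f_0$ in the direction $g\in\mathcal P$. At $f_0=f-z$ we have
$$\partial_1^\sigma C_j=\sigma!\,E(f-z)\ne0,\qquad\partial_{y_a}\partial_1^{\sigma-1}C_j=\sigma!\,y_a^0\,E(f-z).$$
The left-hand sides define the required polynomials $R_0$ and $R_a$. Finally, $t\mapsto C_j(f-t,F)$ is a nonzero polynomial of degree at most $\Delta$ with the root $z$. ∎

## References

[1] E. Malvetti, F. vom Ende, G. Dirr, T. Schulte-Herbrüggen, *Reachability, coolability, and stabilizability of open Markovian quantum systems with fast unitary control*, arXiv:2308.00561.

[2] E. Malvetti, *Computing common eigenvectors and simultaneous triangulation*, arXiv:2309.14344.

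[3] D. Shemesh, *Common eigenvectors of two matrices*, Linear Algebra Appl. 62 (1984), 11–18.

[4] A. George, Kh. D. Ikramov, *Common invariant subspaces of two matrices*, Linear Algebra Appl. 287 (1999), 171–179.

[5] M. Tsatsomeros, *A criterion for the existence of common invariant subspaces of matrices*, Linear Algebra Appl. 322 (2001), 51–59.

[6] A. Jamiołkowski, G. Pastuszak, *Generalized Shemesh criterion, common invariant subspaces and irreducible completely positive superoperators*, Linear Multilinear Algebra 63 (2015), 314–325.

[7] D. Arapura, C. Peterson, *The common invariant subspace problem: an approach via Gröbner bases*, Linear Algebra Appl. 384 (2004), 1–7.

[8] G. Pastuszak, *The common invariant subspace problem and Tarski's theorem*, Electron. J. Linear Algebra 32 (2017).

[9] S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

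[10] A. Schofield, *General representations of quivers*, Proc. London Math. Soc. 65 (1992), 46–64.

[11] W. Crawley-Boevey, *Subrepresentations of general representations of quivers*, Bull. London Math. Soc. 28 (1996), 363–366.

[12] H. Derksen, A. Schofield, J. Weyman, *On the number of subrepresentations of a general quiver representation*, arXiv:math/0507393.

[13] J. Fei, *On some quiver determinantal varieties*, arXiv:1405.6468.

[14] R. W. Brockett, C. I. Byrnes, *Multivariable Nyquist criteria, root loci, and pole placement: a geometric viewpoint*, IEEE Trans. Automat. Control 26 (1981), 271–284.

[15] F. Eisenbrand, R. Weismantel, *Proximity results and faster algorithms for integer programming using the Steinitz lemma*, ACM Trans. Algorithms 16 (2020).

[16] J. Canny, *Generalised characteristic polynomials*, J. Symbolic Comput. 9 (1990), 241–250.

[17] J. M. Rojas, *Solving degenerate sparse polynomial systems faster*, J. Symbolic Comput. 28 (1999), 155–186.

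[18] B. Baumgartner, H. Narnhofer, *Analysis of quantum semigroups with GKS–Lindblad generators: II. General*, J. Phys. A 41 (2008), 395303.

[19] W. Fulton, *Intersection Theory*, 2nd ed., Springer, 1998.

[20] J.-P. Serre, *Topics in Galois Theory*, 2nd ed., A K Peters, 2008.

[21] I. M. Gelfand, M. M. Kapranov, A. V. Zelevinsky, *Discriminants, Resultants, and Multidimensional Determinants*, Birkhäuser, 1994.
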